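# Online Learning of Tensor Eigenvectors: The Matrix Rate Is Unattainable

Claude

*Autonomous unpublished manuscript*

## Abstract

The leading eigenvector of a sequence of $n\times n$ matrices can be learned online with regret $O(\sqrt{T\log n})$. We consider the same problem for symmetric tensors of order $r$ and bounded spectral norm. The known algorithms pay a polynomial in $n$, but to our knowledge no lower bound has excluded the matrix rate.

We show that the matrix rate is unattainable, even with unlimited computation. Against an oblivious adversary the regret is $\Omega(\sqrt T\log n)$ already for $r=3$, and the exponent of $\log n$ grows without bound with $r$. For every $r\ge4$ the matrix rate fails even on i.i.d. data. As a consequence, the matrix Khintchine, Hoeffding and Azuma inequalities do not extend to the spectral norm of tensors.

## 1. Introduction

Maximizing a homogeneous polynomial over the unit sphere is the higher-order analogue of computing a leading eigenvector. It is the basic step in learning latent variable models from moments (Anandkumar et al., 2014) and in optimizing over unentangled quantum states (Harrow & Montanaro, 2013). In the online version, a player repeatedly picks a unit vector, sees a polynomial that is bounded by one on the sphere, and gains its value.

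Garber, Hazan & Ma (2015) studied this game for quadratic polynomials and sought efficient algorithms whose regret depends only mildly on the dimension. For matrices the question is computational, because regret $O(\sqrt{T\log n})$ is known to be possible. Later work attained this rate, or nearly so, at ever lower cost (Allen-Zhu & Li, 2017; Carmon et al., 2019; Buzaglo et al., 2026). For tensors one must first ask what dependence on the dimension is possible at all. There are three natural ways to try to recover the matrix rate.

**The Convexification Approach** One can lift the problem to the convex hull of rank-one tensors and run mirror descent. For matrices the entropy regularizer gives the optimal rate (Tsuda et al., 2005; Arora & Kale, 2007). In general some regularizer is nearly optimal (Srebro et al., 2011; Gatmiry et al., 2024), but these results do not say what rate it achieves.

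**The Flattening Approach** One can reshape each tensor into a matrix. This gives regret $O(\sqrt{Tr\log n})$ if the reshaped matrices have bounded norm. However, reshaping can increase the norm by a power of $n$.

**The Concentration Approach** On i.i.d. data it suffices to bound the norm of a random signed sum of $m$ tensors of norm one. For matrices the bound is $O(\sqrt{m\log n})$ (Tomczak-Jaegermann, 1974; Tropp, 2012). For tensors, Bandeira et al. (2025) proved the bound $\tilde O(n^{1/2-1/(2r)}\sqrt m)$ and asked whether a polylogarithmic factor suffices. Locally decodable codes obstruct such bounds for certain $\ell_p$ tensor norms (Briët et al., 2012), but that argument does not cover the Euclidean norm.

### 1.1. Our Results

We prove that no method recovers the matrix rate. Table 1 summarizes the bounds.

| Order | Stochastic setting (Section 3) | Online setting (Section 5) |
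|---|---|---|
| $r=2$ (known, tight) | $(\log n)^{1/2}$ | $(\log n)^{1/2}$ |
| $r=3$ | $(\log n)^{1/2}$ (known) | $\log n$ |
| $r=4$ | $(\log n)^{0.64}$ | $\log n$ |
| $r=6$ | $(\log n)^{0.69}$ | $(\log n)^{3/2}$ |
| large $r$ | $(\log n)^{0.79}$ | $(\log n)^{\lfloor\log_2(4r/3)\rfloor/2}$ |

*Table 1. Lower bounds on the minimax regret divided by $\sqrt T$, for large $T$. Factors depending only on $r$ are omitted.*

For the stochastic setting we construct $(\log n)^{\alpha}$ bounded polynomials of fixed degree, with $\alpha>1$, whose values on the sphere approximate most sign patterns. Each step of the construction triples the number of polynomials while raising the dimension to a power smaller than three.

For the online setting we hide a unit vector in the choice of a subspace, from which a bounded quadratic map recovers it. The subspace has a constant fraction of the ambient dimension, so once the adversary has revealed the vector, the game can restart inside the subspace. It follows that no algorithm has regret $C(r)(\log n)^{a}T^{1-\delta}$ with $a,\delta>0$ independent of $r$.

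We do not determine the minimax regret. Whether it is polylogarithmic in $n$ for each fixed $r$ remains open, and so does the stochastic case $r=3$.

## 2. Notation and Problem Setting

We write $\mathcal S$ for the Euclidean unit sphere and $\mathbb S_n$ for the symmetric $n\times n$ matrices. The notation $\|\cdot\|$ means the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The symbols $\sigma_i$ denote independent uniform signs. The positive constants $c_r,C_r$ depend only on $r$ and may change between occurrences.

An *$r$-tensor* is an $r$-linear form $W$ on a product of Euclidean spaces. Its norm $\|W\|$ is its maximum over unit arguments. Let $\mathcal P_{r,n}$ be the space of homogeneous polynomials of degree $r$ on $\mathbb R^n$, and put
$$\lambda_{\max}(f)=\max_{x\in\mathcal S}f(x),\qquad \|f\|=\max_{x\in\mathcal S}|f(x)|.$$
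By a theorem of Banach (1938), the symmetric $r$-tensor $F$ with $F(x,\dots,x)=f(x)$ satisfies $\|F\|=\|f\|$. In particular, $f$ is $r\|f\|$-Lipschitz on the unit ball.

On round $t\in[T]$ the player picks $x_t\in\mathcal S$, possibly at random, and then sees $f_t\in\mathcal P_{r,n}$ with $\|f_t\|\le1$. The regret is
$$\mathrm{regret}_T=\lambda_{\max}\Big(\sum_{t=1}^Tf_t\Big)-\sum_{t=1}^Tf_t(x_t).$$
All our adversaries are oblivious.

The next lemma lets us transfer a construction to a higher order. Its proof is in Appendix A.

**Lemma 1.** *Let $1\le r'\le r$ and $n'<n$. There are a linear map $f\mapsto\hat f$ from $\mathcal P_{r',n'}$ to $\mathcal P_{r,n}$ and a map $x\mapsto\hat x$ between the unit spheres such that $\|\hat f\|\le\|f\|$ and $\hat f(\hat x)=f(x)$.*

### 2.1. The Asymmetric Case

In the asymmetric game the player picks $r$ unit vectors, and the gains are arbitrary $r$-tensors of norm at most one. Our lower bounds hold for this game too. By Banach's theorem our gains are admissible, and each carries a fresh random sign, so every player earns zero in expectation.

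In the other direction we use the standard symmetric embedding (see Ragnarsson & Van Loan, 2013). For $r=2$ it is the block matrix used by Garber et al. (2015).

**Lemma 2.** *For an $r$-tensor $W$ on $(\mathbb R^n)^r$, define $f_W\in\mathcal P_{r,rn}$ by $f_W(x_1,\dots,x_r)=r^{r/2}W(x_1,\dots,x_r)$. Then $\lambda_{\max}(f_W)=\|f_W\|=\|W\|$.*

## 3. The Stochastic Setting

Here the gains are drawn i.i.d. from a distribution that the player may even know. We prove the following theorem.

**Theorem 1.** *Let $r\ge4$, $r_0=2\lfloor r/2\rfloor$ and*
$$\alpha_r=\frac{\ln3}{\ln\left(2+\frac1{r_0-1}\right)}.$$
*For every $n\ge3$ there are $m\ge c_r(\ln n)^{\alpha_r}$ polynomials $f_1,\dots,f_m\in\mathcal P_{r,n}$ of norm at most one with the following properties.*

1. $\mathbb E\,\lambda_{\max}\big(\sum_{i=1}^m\sigma_if_i\big)\ge\frac34m$.
2. *If each gain is $\pm f_i$, with the sign and the index drawn uniformly and independently, then every player has $\mathbb E[\mathrm{regret}_T]\ge\frac38\min\{T,\sqrt{mT}\}$.*

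Note that $\alpha_4>1.29$ and $\alpha_r\to\log_23>1.58$.

Until the proof of the theorem, $r\ge4$ is even. We will store three vectors in their tensor product and compress the result by a random projection. Alternating these two operations is a known way to sketch polynomial kernels (Ahle et al., 2020). The difficulty here is that the polynomials must stay bounded on the *entire* sphere after compression, with almost no loss in the constant.

Given a tensor $W$ and a partition $\pi$ of its arguments, we may *merge* the arguments in each block into one argument that ranges over the tensor product of their spaces. We write $\|W\|_\pi$ for the norm of the resulting $|\pi|$-tensor.

We may also *add an edge* between two arguments. Both spaces are tensored with $\mathbb R^n$, and the new tensor is $\sum_{i=1}^nW(X[i],Y[i],\dots)$. If the two ends lie in the same argument, the edge is a *loop* and the new tensor is $W(\sum_iX[i,i],\dots)$.

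**Lemma 3.** *Merging two arguments, one of which has dimension $d$, multiplies the norm by at most $\sqrt d$. Adding an edge between distinct arguments does not increase the norm. Adding a loop multiplies it by at most $\sqrt n$.*

*Proof.* A matrix with unit Frobenius norm and rank at most $d$ has singular values summing to at most $\sqrt d$. This gives the first claim. The others follow from $\sum_i\|X[i]\|\|Y[i]\|\le\|X\|\|Y\|$ and $\|\sum_iX[i,i]\|\le\sqrt n\|X\|$. ∎

To *sketch* an argument $x\in\mathbb R^d$ to dimension $N\ge2$ is to substitute $x=\Gamma^\top y/\sqrt N$, where $y\in\mathbb R^N$ and $\Gamma$ is an $N\times d$ standard Gaussian matrix. We write $W^\Gamma$ for the tensor obtained by sketching all arguments of $W$ with independent matrices. The next lemma is derived in Appendix B from Latała's estimate for Gaussian chaoses.

**Lemma 4.** *Let $W$ be a $k$-tensor.*

1. *After any one argument is sketched, the expected norm is at least $(1-1/N)\|W\|$.*
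2. *$\mathbb E\|W^\Gamma\|\le C_k\sum_\pi N^{(|\pi|-k)/2}\|W\|_\pi$, where $\pi$ ranges over the partitions of the arguments.*

For an $r$-tensor $F$ on $(\mathbb R^n)^r$, define its *ring tensor* by adding a cycle of edges:
$$R_F(X_1,\dots,X_r)=\sum_{i_1,\dots,i_r=1}^nF\big(X_1[i_r,i_1],X_2[i_1,i_2],\dots,X_r[i_{r-1},i_r]\big).$$
Here $X_k[i,i']\in\mathbb R^n$, so each argument has dimension $n^3$. Lemma 3 gives $\|R_F\|\le\|F\|$. The key lemma says that this bound survives sketching to a dimension far below $n^3$. Put $\beta=2+\frac1{r-1}$.

**Lemma 5.** *If $\|F\|\le1$, $\Lambda\ge2$ and $N\ge\Lambda n^\beta$, then $\mathbb E\big(\|R_F^\Gamma\|-1\big)_+\le C_r\Lambda^{-1/2}$.*

*Proof.* Let $g\in\mathbb R^{n^3}$ be standard Gaussian and let $W_g=R_F(g,\cdot,\dots,\cdot)$. We first show that
$$\mathbb E\|W_g^\Gamma\|\le C_r\sqrt{N/\Lambda}.\tag{1}$$

The tensor $W_g$ is obtained by adding the path of edges $\{2,3\},\dots,\{r-1,r\}$ to
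$$U_g(Y,x_3,\dots,x_{r-1},Z)=\sum_{i,i'}F\big(g[i,i'],Y[i'],x_3,\dots,x_{r-1},Z[i]\big).$$
Arguments $2$ and $r$ of $U_g$ have dimension $n^2$, and the others have dimension $n$. At fixed unit arguments, $U_g$ is a centered Gaussian with variance at most $\sum_{i,i'}\|Y[i']\|^2\|Z[i]\|^2=1$. The norm $\|U_g\|$ is at most twice the maximum of $|U_g|$ over a product of $\frac1{2r}$-nets, which has at most $(5r)^{rn^2}$ points. Hence $\mathbb E\|U_g\|\le C_rn$.

Let $\pi$ partition $\{2,\dots,r\}$ into $p$ blocks. We apply Lemma 3, first merging and then adding the edges.

- There are $r-1-p$ merges. Each costs a factor $\sqrt n$, with one extra factor $\sqrt n$ if $2$ and $r$ share a block.
- At most $r-1-p$ edges of the path become loops. If $p\ge2$ and the arguments $2,r$ share a block, then that block is not an interval, so there are at most $r-2-p$ loops.

It follows that
$$\mathbb E\|W_g\|_\pi\le\begin{cases}C_rn^{r-p},&p\ge2,\\ C_rn^{r-1/2},&p=1.\end{cases}$$
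Part 2 of Lemma 4 now gives
$$\frac{\mathbb E\|W_g^\Gamma\|}{\sqrt N}\le C_r\left(\frac{n^{r-1/2}}{N^{(r-1)/2}}+\sum_{p=2}^{r-1}\Big(\frac n{\sqrt N}\Big)^{r-p}\right).$$
Since $\beta(r-1)/2=r-1/2$ and $\beta\ge2$, this proves (1). By the cyclic structure of the ring, (1) also holds with $g$ in any other argument.

We now sketch the arguments of $R_F$ one at a time. We use Chevet's inequality with the constant of Gordon (1985): for every bounded $K\subset\mathbb R^d$,
$$\mathbb E\sup_{v\in K}\|\Gamma v\|\le\sqrt N\sup_{v\in K}\|v\|+\mathbb E\sup_{v\in K}\langle g,v\rangle.\tag{2}$$

Let $Z_j$ be the norm after the first $j$ arguments are sketched, so $Z_0\le1$. Condition on the first $j-1$ matrices. Let $K$ be the set of linear functionals of argument $j$ obtained by fixing the other arguments to unit vectors. Then
$$Z_{j-1}=\sup_{v\in K}\|v\|,\qquad Z_j=N^{-1/2}\sup_{v\in K}\|\Gamma_jv\|.$$

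By (2), the conditional mean of $Z_j$ is at most $Z_{j-1}+e_j$, where $e_j=N^{-1/2}\,\mathbb E_g\sup_K\langle g,v\rangle\ge0$. This supremum is the norm of $R_F$ with $g$ in argument $j$ and the first $j-1$ arguments sketched. By part 1 of Lemma 4, sketching the remaining arguments reduces its expectation by a factor of at most $2^r$. So (1) gives $\mathbb Ee_j\le C_r\Lambda^{-1/2}$, and in particular $\mathbb EZ_j\le C_r$ for all $j$.

Finally, $Z_j$ is a $(Z_{j-1}/\sqrt N)$-Lipschitz function of $\Gamma_j$. By the Gaussian Poincaré inequality its conditional standard deviation is at most $Z_{j-1}/\sqrt N$. Therefore
$$\mathbb E(Z_j-Z_{j-1})_+\le\mathbb Ee_j+\mathbb EZ_{j-1}/\sqrt N\le C_r\Lambda^{-1/2}.$$
Summing over $j$ proves the lemma. ∎

Call $f_1,\dots,f_m\in\mathcal P_{r,n}$ an *$(n,m,\gamma)$-family* if all $\|f_i\|\le1$ and $\mathbb E\lambda_{\max}(\sum_i\sigma_if_i)\ge\gamma m$.

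**Lemma 6.** *Let $\Lambda\ge2$ and $N=\lceil\Lambda n^\beta\rceil$. If an $(n,m,\gamma)$-family exists with $\gamma\in[0,1]$, then an $(rN,\,3m,\,\gamma-C_r\Lambda^{-1/2})$-family exists.*

*Proof.* Let $F_i$ be the symmetric tensor of $f_i$, and let $x,y,z$ be unit vectors. Set $X_k[a,b]=y_az_b\,x$ for odd $k$ and $X_k[a,b]=z_ay_b\,x$ for even $k$. Since $r$ is even, every edge of the ring contributes $\|y\|^2$ or $\|z\|^2$. Hence $R_{F_i}(X_1,\dots,X_r)=f_i(x)$.

Each $X_k$ equals $x\otimes y\otimes z$ up to a permutation of the factors. By permuting the factors within each argument of $R_{F_i}$, we therefore obtain three tensors $R_{1,i},R_{2,i},R_{3,i}$ such that
$$R_{l,i}(X,\dots,X)=f_i(x_l)\quad\text{for } X=x_1\otimes x_2\otimes x_3,\quad x_1,x_2,x_3\in\mathcal S.$$
The three vectors can be optimized separately, so $\mathbb E\|\sum_{l,i}\sigma_{l,i}R_{l,i}\|\ge3\gamma m$.

Sketch all $3m$ tensors with the same matrices $\Gamma_1,\dots,\Gamma_r$, and put
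$$W_{l,i}=R_{l,i}^\Gamma\big/\max\{1,\|R_{l,i}^\Gamma\|\}.$$
Then $\|W_{l,i}\|\le1$ and $\|W_{l,i}-R^\Gamma_{l,i}\|=(\|R^\Gamma_{l,i}\|-1)_+$. Permuting coordinates does not change the law of a sketch, so Lemma 5 applies to each $R_{l,i}$. Together with part 1 of Lemma 4, it gives
$$\mathbb E_\Gamma\mathbb E_\sigma\Big\|\sum_{l,i}\sigma_{l,i}W_{l,i}\Big\|\ge3m\big((1-1/N)^r\gamma-C_r\Lambda^{-1/2}\big).$$
Since $N\ge\Lambda$, we have $(1-1/N)^r\gamma\ge\gamma-r/\Lambda$. Fix matrices that achieve the displayed bound, and convert the tensors $W_{l,i}$ to polynomials by Lemma 2. ∎

*Proof of Theorem 1.* By Lemma 1 it suffices to treat even $r$ and to work in dimension less than $n$. The single polynomial $x_1^r-x_2^r$ is a $(2,1,1)$-family. Apply Lemma 6 repeatedly, using $\Lambda_j=4^j\Lambda_0$ in step $j\ge0$. If $\Lambda_0$ is large enough in terms of $r$, the losses in $\gamma$ sum to at most $1/4$. We obtain $(n_j,3^j,3/4)$-families with
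$$\ln n_{j+1}\le\beta\ln n_j+C_r(j+1),$$
and hence $\ln n_j\le C_r\beta^j$. For the largest $j$ with $n_j<n$ we have $\ln n\le C_r\beta^{j+1}$, so $m=3^j\ge c_r(\ln n)^{\alpha_r}$. This proves part 1.

In part 2 the player earns zero in expectation. The cumulative gain is $\sum_i\xi_if_i$, where $\xi_i$ is the sum of the signs drawn with index $i$. The vector $(\xi_i)$ has the same law as $(\sigma_i|\xi_i|)$ with independent signs $\sigma_i$. Jensen's inequality and part 1 give
$$\mathbb E[\mathrm{regret}_T]\ge\tfrac34m\,\mathbb E|\xi_1|.$$
With $s=T/m$ we have $\mathbb E\xi_1^2=s$ and $\mathbb E\xi_1^4\le s+3s^2$. Hölder's inequality yields $\mathbb E|\xi_1|\ge s/\sqrt{1+3s}\ge\frac12\min\{s,\sqrt s\}$. ∎

## 4. The Tree Method for the Online Setting

An adversary can choose each polynomial according to the outcomes of its own earlier coin flips. The standard tool for describing this is a shattered tree (Littlestone, 1988; Rakhlin et al., 2015).

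An *$(r,n,D,\gamma)$-tree* assigns a polynomial $f_v\in\mathcal P_{r,n}$ of norm at most one to each sign string $v$ of length less than $D$. It also assigns a *leaf* $x_s\in\mathcal S$ to each $s\in\{\pm1\}^D$, so that
$$s_j\,f_{s_1\dots s_{j-1}}(x_s)\ge\gamma\qquad\text{for all }s\text{ and all }j\le D.$$
A tree of depth zero is a single unit vector. Every tree can be embedded in a larger dimension.

The following reduction is due, in the binary case, to Ben-David et al. (2009). Appendix C contains the proof.

**Lemma 7.** *If an $(r,n,D,\gamma)$-tree exists with $\gamma>0$, then for every player some fixed sequence of gains forces $\mathbb E[\mathrm{regret}_T]\ge\frac\gamma3\min\{T,\sqrt{DT}\}$.*

For matrices, trees with constant $\gamma$ have depth $O(\log n)$. The usual construction halves the dimension to add one level. We will add an entire tree of lower order at the cost of a constant factor in the dimension.

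## 5. New Trees via Hidden Vectors

This section proves our bound for the online setting.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For $r,n\ge3$, let*
$$\kappa=\lfloor\log_2(4r/3)\rfloor,\qquad D(r,n)=\Big(\frac{c\ln n}{\ln^2r}\Big)^\kappa.$$
*There is an $(r,n,D,c)$-tree with $D\ge D(r,n)$. Consequently, for every player some fixed sequence of gains forces*
$$\mathbb E[\mathrm{regret}_T]\ge\frac c3\min\Big\{T,\sqrt{D(r,n)\,T}\Big\}.$$

The next lemma associates a subspace with each unit vector $u$. A single bounded quadratic map approximately recovers $u$ from any unit vector in that subspace.

**Lemma 8.** *There is an absolute constant $C_0\ge4$ with the following property. Let $0<\epsilon\le1/2$, let $L\ge C_0\epsilon^{-3}$ be an integer, and let $k=Ln$. There are matrices $B_1,\dots,B_n\in\mathbb S_k$, and for each unit $u\in\mathbb R^n$ a linear isometry $J_u:\mathbb R^n\to\mathbb R^k$, such that the following hold with $Q(y)=(y^\top B_ay)_{a=1}^n$.*

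1. *$\|\sum_au_aB_a\|\le\|u\|$ for all $u$. Equivalently, $\|Q(y)\|\le\|y\|^2$ for all $y$.*
2. *$\langle Q(J_uw),u\rangle\ge1-\epsilon$ for all unit $u,w$.*
3. *For all orthogonal projections $P,P'$ of ranks $p,q$,*
$$\sum_{a\le\sqrt n}\|PB_aP'\|_F^2\le320\big(p+q+pq/\sqrt k\big).$$

The proof, in Appendix D, uses Gaussian matrices. Parts 1 and 2 come from the known existence of large spaces of nearly isometric matrices (see Hayden et al., 2006). Our use of them is related in spirit to the locking of correlations in quantum states (DiVincenzo et al., 2004).

### 5.1. Order Three

We work in the Euclidean space $\mathbb S_k$. The cubic polynomial $X\mapsto\operatorname{Tr}((B_aX)^3)$ equals $Q(y)_a^3$ at $X=yy^\top$. We need to bound these polynomials jointly on matrices of every rank.

**Lemma 9.** *For the matrices of Lemma 8 and every $X\in\mathbb S_k$ with $\|X\|_F\le1$,*
$$\sum_{a\le\sqrt n}\big|\operatorname{Tr}((B_aX)^3)\big|\le10^4.$$

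*Proof.* Write $X=\sum_i\lambda_iv_iv_i^\top$ with $|\lambda_1|\ge\dots\ge|\lambda_k|$, and put $\lambda_{k+1}=0$. Then $\lambda_i^2\le1/i$. For each power of two $p$, let $P_p$ project onto the span of the $v_i$ with $p\le i<2p$. Put $X_p=P_pXP_p$ and $Y_p=\sum_{i\ge p}\lambda_iv_iv_i^\top$, so that $Y_p=X_p+Y_{2p}$.

The difference $\operatorname{Tr}((B_aY_p)^3)-\operatorname{Tr}((B_aY_{2p})^3)$ is a sum of three terms of the form
$$\operatorname{Tr}\big(X_p\,(P_pB_aY)\,B_a\,(Y'B_aP_p)\big),\qquad Y,Y'\in\{Y_p,Y_{2p}\}.$$
We have $\|X_p\|\le p^{-1/2}$, $\|B_a\|\le1$ and $Y_{2p}^2\preceq Y_p^2$. So each term has absolute value at most $p^{-1/2}\|P_pB_aY_p\|_F^2$.

Let $\Pi_i$ project onto the span of $v_p,\dots,v_i$. Then $Y_p^2=\sum_{i\ge p}(\lambda_i^2-\lambda_{i+1}^2)\Pi_i$. Applying part 3 of Lemma 8 to each $\Pi_i$ gives
$$\sum_{a\le\sqrt n}\|P_pB_aY_p\|_F^2\le320\Big(p\lambda_p^2+\big(1+p/\sqrt k\big)\|Y_p\|_F^2\Big)\le320\big(2+p/\sqrt k\big).$$
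Telescoping over the powers of two $p\le k$, we conclude that
$$\sum_{a\le\sqrt n}\big|\operatorname{Tr}((B_aX)^3)\big|\le960\sum_p\Big(\frac2{\sqrt p}+\sqrt{\frac pk}\Big)\le\frac{2880}{1-2^{-1/2}}<10^4.\qquad∎$$

Put $L_0=\lceil10^3C_0\rceil$ and $\gamma_*=1/(2\cdot10^4)$.

**Lemma 10.** *For every integer $K\ge0$ there is a $\big(3,L_0^{2K},\binom K2,\gamma_*\big)$-tree.*

*Proof.* By induction on $K$, we build the tree on $\mathbb S_n$ with $n=L_0^K$, with all leaves of the form $ww^\top$. The case $K=0$ is trivial.

Given the tree for $K$, apply Lemma 8 with $\epsilon=1/10$ and $L=L_0$. Since $2^K\le\sqrt n$, we may identify $\{\pm1\}^K$ with the first $2^K$ indices. Write $J_a$ for $J_{e_a}$. At every node of level $j\le K$ in the new tree, place
$$h_j(X)=10^{-4}\sum_{b\in\{\pm1\}^K}b_j\operatorname{Tr}((B_bX)^3).$$
Lemma 9 gives $\|h_j\|\le1$.

Below each string $a\in\{\pm1\}^K$, attach a copy of the old tree. In this copy, replace each polynomial $f$ by $X\mapsto f(J_a^\top XJ_a)$, and each leaf $ww^\top$ by $yy^\top$ with $y=J_aw$. The norms do not increase and the values at the leaves are unchanged.

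It remains to check the first $K$ levels. For such a leaf, $Q(y)_a\ge0.9$ and $\|Q(y)\|\le1$. Hence
$$10^4\,a_jh_j(yy^\top)\ge Q(y)_a^3-\sum_{b\ne a}|Q(y)_b|^3\ge0.9^3-0.19^{3/2}>\tfrac12.$$
The new depth is $K+\binom K2=\binom{K+1}2$. ∎

### 5.2. Higher Orders

The construction above hides only a basis vector. By doubling the order we can hide a leaf of an arbitrary tree.

**Lemma 11.** *Let $\epsilon$ and $L$ be as in Lemma 8. Given a $(q,n,D_1,\gamma_1)$-tree and a $(2q,n,D_2,\gamma_2)$-tree, there is a*
$$\big(2q,\ Ln,\ D_1+D_2,\ \min\{\gamma_1-q\sqrt{2\epsilon},\ \gamma_2\}\big)\text{-tree}.$$

*Proof.* For the first $D_1$ levels, use the first tree with each polynomial $f$ replaced by $f\circ Q$. This polynomial has degree $2q$ and norm at most one.

At each leaf $u$ of the first tree, attach a copy of the second tree. In this copy, replace each polynomial $h$ by $h\circ J_u^\top$ and each leaf $w$ by $J_uw$. These levels keep margin $\gamma_2$.

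By Lemma 8, $Q(J_uw)$ lies in the unit ball and $\|Q(J_uw)-u\|^2\le2\epsilon$. Since $f$ is $q$-Lipschitz there, $|f(Q(J_uw))-f(u)|\le q\sqrt{2\epsilon}$. This gives the margin on the first $D_1$ levels. ∎

The second tree loses no margin and its order does not grow, so the lemma can be applied repeatedly at a fixed order.

*Proof of Theorem 2.* For $2\le j\le\kappa$ put $r_j=3\cdot2^{j-2}$, so that $r_\kappa\le r$. Set
$$\epsilon=\frac{\gamma_*^2}{8r^2},\qquad L=\max\{L_0^2,\lceil C_0\epsilon^{-3}\rceil\},\qquad\gamma_j=\gamma_*-r_j\sqrt{2\epsilon}\ge\frac{\gamma_*}2.$$

We claim that an $\big(r_j,L^K,\binom Kj,\gamma_j\big)$-tree exists for all these $j$ and all $K\ge0$. For $j=2$ this follows from Lemma 10, and for $K=0$ the depth is zero. Otherwise, apply Lemma 11 to the trees for $(j-1,K-1)$ and $(j,K-1)$, using
$$\binom{K-1}{j-1}+\binom{K-1}j=\binom Kj,\qquad\gamma_{j-1}-r_{j-1}\sqrt{2\epsilon}=\gamma_j.$$

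Now take $K=\lfloor\ln(n-1)/\ln L\rfloor$. Both $\ln L$ and $\kappa$ are $O(\ln r)$. Hence, for a small enough absolute constant $c\le\gamma_*/2$,
$$\frac{K+1}{2\kappa}\ge\frac{c\ln n}{\ln^2r}.$$
If $K\ge\kappa$, then $\binom K\kappa\ge(K/\kappa)^\kappa\ge D(r,n)$. If $K<\kappa$, then $D(r,n)\le1$, and we use instead the depth-one tree given by $f(x)=x$ on $\mathbb R$. In both cases Lemma 1 transfers the tree to order $r$ and dimension $n$. The regret bound follows from Lemma 7. ∎

### 5.3. Consequences for Concentration and Smoothing

For matrices, the tail bounds in the next corollary hold with $\Phi=2n$ and an absolute constant $b$ (Tropp, 2012). The log-trace-exponential function achieves $\eta H=O(\log n)$ in part 3 (Nesterov, 2007). For tensors, the prefactor $\Phi$ must grow faster than every power of $n$, and no such smoothing exists.

**Corollary 1.** *Let $n\ge3$ and $b>0$.*

1. *Let $r\ge4$. Suppose that $\Pr(\|\sum_{i=1}^m\sigma_if_i\|\ge t)\le\Phi e^{-bt^2/m}$ for all $m$, all $t>0$ and all $f_i\in\mathcal P_{r,n}$ of norm at most one. Then $\Phi\ge\frac12\exp\big(c_rb(\ln n)^{\alpha_r}\big)$.*
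2. *Let $r\ge3$. If the same inequality holds whenever each $f_i$ may depend on $\sigma_1,\dots,\sigma_{i-1}$, then $\Phi\ge\exp\big(c_rb(\ln n)^\kappa\big)$.*
3. *Let $r\ge3$ and $H>0$. Suppose that $\Psi:\mathcal P_{r,n}\to\mathbb R$ is differentiable, that $|\Psi-\lambda_{\max}|\le\eta$, and that $\Psi(f+h)\le\Psi(f)+\Psi'(f)[h]+\frac H2\|h\|^2$ for all $f,h$. Then $\eta H\ge c_r(\ln n)^\kappa$.*

*Proof.* For the polynomials of Theorem 1, the norm of the signed sum is at most $m$ and has mean at least $3m/4$. It is therefore at least $m/2$ with probability at least $1/2$. This gives part 1.

For the tree of Theorem 2, let $M=\sum_{j=1}^D\sigma_jf_{\sigma_1\dots\sigma_{j-1}}$. Evaluating at the leaf $x_\sigma$ shows that $\lambda_{\max}(M)\ge cD$ always. This gives part 2.

The increments of $M$ have conditional mean zero, so for every $s>0$,
$$scD-2\eta\le\mathbb E\Psi(sM)-\Psi(0)\le Hs^2D/2.$$
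Taking $s=c/H$ gives $\eta H\ge c^2D/4$, which is part 3. ∎

## A. Proofs of Lemmas from Section 2

### A.1. Proof of Lemma 1

Unused coordinates can be ignored, so we may assume $r>r'$ and $n=n'+1$. Let $a,b>0$ maximize $\theta=a^{r'}b^{r-r'}$ subject to $a^2+b^2=1$. Set $\hat f(x,t)=f(x)t^{r-r'}/\theta$ and $\hat x=(ax,b)$. Both claims follow from homogeneity. ∎

### A.2. Proof of Lemma 2

If $\sum_k\|x_k\|^2=1$, then $\prod_k\|x_k\|\le r^{-r/2}$ by the AM–GM inequality. Hence $\|f_W\|\le\|W\|$. Scaling unit maximizers of $W$ by $r^{-1/2}$ shows that $\lambda_{\max}(f_W)\ge\|W\|$. ∎

## B. Proof of Lemma 4 from Section 3

For part 1, fix the other arguments at maximizers. This leaves a linear functional $v$ with $\|v\|=\|W\|$. The sketched norm is at least $\|\Gamma v\|/\sqrt N$, whose mean is $\|v\|\,\mathbb E\|g\|/\sqrt N$ for a standard Gaussian $g\in\mathbb R^N$. Since $\operatorname{Var}\|g\|\le1$, we have $\mathbb E\|g\|\ge\sqrt{N-1}$, and the claim follows.

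For part 2, Theorem 1 of Latała (2006) states that for independent standard Gaussian vectors $g_1,\dots,g_k$ and every $q\ge2$,
$$\big(\mathbb E|W(g_1,\dots,g_k)|^q\big)^{1/q}\le C_k\sum_\pi q^{|\pi|/2}\|W\|_\pi.$$
The norm of $W^\Gamma$ is at most twice the maximum of $|W^\Gamma|$ over a product of $\frac1{2k}$-nets, which has at most $(5k)^{kN}$ points. At each point, $W^\Gamma$ has the law of $N^{-k/2}W(g_1,\dots,g_k)$. Therefore
$$\mathbb E\|W^\Gamma\|\le2(5k)^{kN/q}N^{-k/2}\big(\mathbb E|W(g_1,\dots,g_k)|^q\big)^{1/q}.$$
Taking $q=N$ completes the proof. ∎

## C. Proof of Lemma 7 from Section 4

Assume $D\ge1$. Put $D'=\min\{D,T\}$ and $\tau=\lfloor T/D'\rfloor$, so that $\tau\ge T/(2D')$. Use $D'$ blocks of $\tau$ rounds, followed by zero gains. In block $j$ the gain is $\sigma_tf_{s_1\dots s_{j-1}}$. Let $\xi_j$ be the sum of the signs in that block, and let $s_j$ be the sign of $\xi_j$, with $s_j=1$ on a tie.

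This sequence does not depend on the player, who earns zero in expectation. Any leaf below $s_1\dots s_{D'}$ earns at least $\gamma\sum_j|\xi_j|$. Since $\mathbb E\xi_j^2=\tau$ and $\mathbb E\xi_j^4\le3\tau^2$, Hölder's inequality gives $\mathbb E|\xi_j|\ge\sqrt{\tau/3}$. The expected regret is thus at least $\gamma\sqrt{D'T/6}$, and some fixed choice of the signs achieves this bound. ∎

## D. Proof of Lemma 8 from Section 5

Put $N=(L-1)n$ and $\delta=\epsilon/4$. Let $\Gamma_1,\dots,\Gamma_n$ be independent $N\times n$ standard Gaussian matrices, and let $\Gamma(u)=N^{-1/2}\sum_au_a\Gamma_a$.

**Parts 1 and 2.** For a fixed unit $u$, all singular values of $\Gamma(u)$ lie within $(\sqrt n+t)/\sqrt N$ of $1$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001). Take $t^2=2n\ln(3/\delta)+2\ln8$. For large enough $C_0$ we have $(\sqrt n+t)/\sqrt N\le\delta$. So, with probability at least $3/4$, the singular values lie in $[1-\delta,1+\delta]$ for every $u$ in a $\delta$-net of size at most $(3/\delta)^n$.

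On this event, approximation by net points shows that every unit $u$ satisfies
$$\|\Gamma(u)\|\le\rho:=\frac{1+\delta}{1-\delta},\qquad s_{\min}(\Gamma(u))\ge1-\delta-\delta\rho\ge\rho(1-\epsilon),$$
where $s_{\min}$ denotes the smallest singular value. Let $O_u$ be the isometry in the polar decomposition of $\Gamma(u)$, and define
$$B_a=\frac1{\rho\sqrt N}\begin{pmatrix}0&\Gamma_a\\\Gamma_a^\top&0\end{pmatrix},\qquad J_uw=\frac1{\sqrt2}\begin{pmatrix}O_uw\\w\end{pmatrix}.$$
Part 1 is immediate. Part 2 holds because $\langle Q(J_uw),u\rangle=\rho^{-1}\langle O_uw,\Gamma(u)w\rangle\ge1-\epsilon$.

**Part 3.** Put $m=\lfloor\sqrt n\rfloor$. For $U\in\mathbb R^{N\times p}$ and $V\in\mathbb R^{n\times q}$ of spectral norm at most one, let
$$\phi(U,V)=\Big(\sum_{a\le m}\|U^\top\Gamma_aV\|_F^2\Big)^{1/2}.$$
This is a $1$-Lipschitz function of the Gaussian entries, with mean at most $\sqrt{mpq}$. By Gaussian concentration it exceeds $\sqrt{mpq}+\sqrt{10N(p+q)}$ with probability at most $e^{-5N(p+q)}$.

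The two spectral norm balls have $\frac14$-nets whose product has at most $9^{N(p+q)}$ points. By bilinearity, the supremum of $\phi$ is at most twice its maximum on this product. A union bound over the nets and over all $p,q\ge1$ shows that, with probability at least $0.99$, all such $U,V$ satisfy
$$\phi(U,V)^2\le8mpq+80N(p+q).$$
Fix Gaussian matrices for which this event and the earlier one both hold.

Write $P=EE^\top$ and $P'=E'E'^\top$, where $E$ and $E'$ have orthonormal columns. Let $U,U'$ consist of their first $N$ rows and $V,V'$ of their last $n$ rows. Then
$$E^\top B_aE'=\frac{U^\top\Gamma_aV'+V^\top\Gamma_a^\top U'}{\rho\sqrt N}.$$
Since $\rho\ge1$,
$$\sum_{a\le m}\|PB_aP'\|_F^2\le\frac2N\big(\phi(U,V')^2+\phi(U',V)^2\big)\le320(p+q)+\frac{32mpq}N.$$
Part 3 follows because $N\ge k/2$ and $m\le\sqrt k$. ∎
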